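\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\uV}{\underline V}
\newcommand{\oV}{\overline V}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Val}{Value}

\title[Random generalized recursive games]{Fixed points, duality gap, and strategy switching for random generalized recursive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how a single-state recursive game with increasing stakes behaves when it is chosen at random. Up to a common scale, the payoffs and the deviations of the stakes multipliers from one are taken to be independent Gaussians of unit variance. For centered $m\times n$ games we compute exactly the expected number of fixed points of the value map. It is always less than $2$, and tends to $2$ as $m=n\to\infty$. For large square games with positive termination fees and mean payoff $O(1/n)$, existence of a value undergoes a sharp transition as the mean multiplier crosses one. In the critical window, of width $1/n$, the lower and upper values and the number of fixed points between the fees converge in law to functionals of an explicit Gaussian process. The limiting probability of a value is strictly between $0$ and $1$. In this window a player with $o(\sqrt n)$ distinct mixed strategies asymptotically does no better than quitting at once, while any number $\gg\sqrt n$ asymptotically attains the lower value.
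\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
In this paper, we ask what a \emph{typical} game with increasing stakes looks like. Such games were introduced by Castronova, Chen, and Zumbrun \cite{CCZ} to model Guts poker. Buck, Lee, Platnick, Wheeler, and Zumbrun \cite{BLPWZ} developed their theory and singled out three possible difficulties. The value map may have several fixed points, the two players may be unable to force the same value, and a player may have to change strategy as play goes on. We determine how often each of these occurs for Gaussian random games.

\medskip
{\bf Games with increasing stakes.}
A single-state \emph{generalized recursive game} is given by $m\times n$ matrices $A$ and $B$ with $B_{ij}\geq0$. If the players choose $i$ and $j$, player one receives $A_{ij}$ times the current stakes, the stakes are multiplied by $B_{ij}$, and play is repeated. Write $\Delta$ for a probability simplex and $\Val(M)=\max_{x\in\Delta}\min_{y\in\Delta}x^TMy$. The \emph{value map}
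$$T(V)=\Val(A+BV)$$
is continuous and nondecreasing. Player $i$ may end the game by paying a fee $t_i$ per unit of stakes. We fix $t_1,t_2>0$ and set $I=[-t_1,t_2]$.

\medskip
{\bf Lower and upper values.}
Following \cite{BLPWZ}, the amount $\uV$ that player one can force is $-t_1$ if $T(-t_1)\le -t_1$. Otherwise it is the smaller of $t_2$ and the limit of the iterates of $T$ from $-t_1$. The amount $\oV$ to which player two can hold player one is defined symmetrically. Increasing iterates converge to the first fixed point above their starting point, or to $+\infty$ if there is none. Hence, for any positive multiple $F$ of $T-\mathrm{Id}$, these values are
\begin{equation}\label{values}
\begin{aligned}
\uV[F]&=\min\big(\{V\in I:F(V)\le0\}\cup\{t_2\}\big),\\
\oV[F]&=\max\big(\{V\in I:F(V)\ge0\}\cup\{-t_1\}\big).
\end{aligned}
\end{equation}
Always $\uV\le\oV$. The game \emph{has a value} if they agree, and a \emph{duality gap} if not. We use \eqref{values} for any continuous $F$, and write $\cZ[F]$ for the number of zeros of $F$ in $I$.

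\medskip
{\bf The random model.}
Let $G,H$ be independent standard Gaussian matrices, meaning that their entries are independent $N(0,1)$. Let $J$ be the matrix of ones. For real $a,b$, set
\begin{equation}\label{model}
A=\delta(G+aJ),\qquad B=J+\delta(H+bJ).
\end{equation}
Here $\delta>0$ is any number, possibly depending on $H$, for which $B\geq 0$. For instance, if $m=n$ and $b$ is bounded, then $\delta=1/(3\sqrt{\log n})$ serves with probability tending to one. The stakes tend to shrink if $b<0$ and to grow if $b>0$. We have
\begin{equation}\label{f}
T(V)-V=\delta f(V),\qquad f(V):=\Val(L_V),\qquad L_V:=G+VH+(a+bV)J,
\end{equation}
so nothing that we study depends on the choice of $\delta$.

\medskip
{\bf Earlier work.}
Fixed points of $m\times1$ games are described in \cite[\S2.2]{BLPWZ}, where their possible number for $m\times n$ games is raised as a question. The sequel \cite{BBDJZ} includes numerical experiments on random one-shot games. We know of no study of random games with increasing stakes.

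Much is known about a single random matrix game. Cover \cite{Co} found the probability that its value is positive. Cosson and Massouli\'e \cite{CM} showed that the value of an $n\times n$ Gaussian game has order $1/n$. Zhou \cite{Z} proved that it is asymptotically normal on scale $\pi/(2n)$, for any symmetric entry law of unit variance. These results describe $f(V)$ at one $V$. Our questions concern its joint law at all $V$, and its zeros at arbitrarily small separation.

\subsection{Main results}\label{s:results}
\subsubsection{Fixed points}
Our first result is exact in every dimension.

\begin{theorem}[Number of fixed points]\label{count}
For any $m,n,a,b$, almost surely $T$ has finitely many fixed points, and at each it is differentiable with $T'\neq1$. Thus they are alternately attracting and repelling. If $a=b=0$, their expected number in an interval $D\subset\R$ is $Z_{m,n}\int_D\frac{dV}{\pi(1+V^2)}$, where
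\begin{equation}\label{Zmn}
Z_{m,n}=2^{2-m-n}\sum_{k\ge1}\binom mk\binom nk E_k,\qquad
E_k=\sqrt\pi\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}.
\end{equation}
Moreover, $Z_{m,n}<2$ for all $m,n$, and $Z_{n,n}\to2$ as $n\to\infty$.
\end{theorem}

\begin{corollary}\label{half}
Let $a=b=0$, $m=n$, and $t_1=t_2=1$, the fees of Guts. For every $n$, the probability that the game has a value lies in $(1/2,3/4]$.
\end{corollary}

\subsubsection{Existence of a value}
For $-1\le r\le1$, let
\begin{equation}\label{kappa}
\kappa(r)=\frac1\pi\Big(\sqrt{1-r^2}+r(\pi-\arccos r)\Big).
\end{equation}
This maps $[-1,1]$ onto $[0,1]$, and $\kappa'(r)=1-\pi^{-1}\arccos r\in[0,1)$ for $r<1$. So for $|\rho|\le1$ the equation $q=\kappa(\rho q)$ has a unique solution $q(\rho)\in(0,1]$. It is continuous in $\rho$, with $q(1)=1$. Define
\begin{equation}\label{K}
K(\rho)=\pi^2\int_0^\rho q(s)^2\,ds=\frac\pi2\Big(r\sqrt{1-r^2}+\arcsin r\Big),\qquad r=\rho q(\rho).
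\end{equation}
The second form follows from $\rho=r/\kappa(r)$ and $\kappa-r\kappa'=\sqrt{1-r^2}/\pi$. Let $X$ be the continuous centered Gaussian process on the circle with
$$\E X(\phi)X(\phi')=K(\cos(\phi-\phi')).$$
Its existence is part of Proposition \ref{clt} below.

\begin{theorem}[Critical window]\label{window}
Let $m=n\to\infty$, with $na\to\nu\in\R$ and $nb\to\mu\in\R$. Set
$$F(V)=\sqrt{1+V^2}\,X(\arctan V)+\nu+\mu V.$$
Then $(nf,\cZ[f],\uV,\oV)$ converges in law in $C(I)\times\R^3$ to $(F,\cZ[F],\uV[F],\oV[F])$. The probability that the game has a value converges to $\PP(\uV[F]=\oV[F])$, which is strictly between $0$ and $1$.
\end{theorem}

\begin{theorem}[Outside the window]\label{outside}
Let $m=n$.

(i) If $b<0$, then for every $a$ the probability of a duality gap is at most $C/(n|b|)$, where $C$ depends only on $t_1,t_2$.

(ii) If $nb\to+\infty$ and $a/b\to0$, then $\uV=-t_1$ and $\oV=t_2$ with probability tending to one.
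\end{theorem}

\subsubsection{Strategy switching}
For $3$-player Guts, the computations of \cite{BLPWZ} show that one repeated strategy suffices. For general games, it is proposed there to chain together several strategies using the transition criterion \cite[Theorem 1.2]{BLPWZ}. We ask how many are needed.

If player one must pick each round's mixed strategy from a finite list $\mathcal X\subset\Delta$, without further randomization, the value map becomes
$$T_{\mathcal X}(V)=\max_{x\in\mathcal X}\min_j\big(x^T(A+BV)\big)_j.$$
Let $\uV^{(k)}\le\uV$ be the supremum of $\uV[T_{\mathcal X}-\mathrm{Id}]$ over lists of at most $k\geq1$ strategies. The list may depend on the game.

\begin{theorem}[Number of strategies]\label{switch}
Under the assumptions of Theorem \ref{window}:

(i) if $k/\sqrt n\to0$, then $\uV^{(k)}\to-t_1$ in probability;

(ii) if $k/\sqrt n\to\infty$, then $\uV-\uV^{(k)}\to0$ in probability.
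\end{theorem}

The two conclusions are different, since $\uV[F]>-t_1$ whenever $F(-t_1)>0$. This has positive probability, equal to $1/2$ when $\mu=\nu=0$. By contrast, in Everett's recursive games \cite{E} a single repeated strategy is always nearly optimal.

\subsection{Discussion and open problems}\label{s:disc}
Theorem \ref{count} rests on the link between matrix games and eigenvalues of pencils \cite{SS,TW}, the eigenvalue count of Edelman, Kostlan, and Shub \cite{EKS}, and a sign symmetry in the spirit of \cite{Co,Br}.

For Theorem \ref{window} we compute the inner product of the optimal strategies of two correlated games. We first replace one of the games by a game with a planted solution, through a change of variables of the kind used to count equilibria \cite{MB}. We then apply Gordon's inequality to the other. Gordon's inequality was brought to random games in \cite{CM}, and conditional use of it appears in statistics \cite{CeM}. We pass to Gaussian limits by Chatterjee's method \cite{Ch}, as was done for spin glasses in \cite{CHL}.

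Uniform convergence of $nf$ does not settle whether the game has a value, since one zero of $F$ could hide a cluster of fixed points. Clusters are excluded because Rice's formula for $X$ gives the same constant $2$ as the independent computation \eqref{Zmn}.

We do not have a closed form for the limiting probability of a value. Our limit theorems are proved only for Gaussian entries, and in view of \cite{Z} it is natural to ask whether they extend to double-or-nothing stakes $B_{ij}\in\{0,2\}$. Symmetric games, with $A^T=-A$ and $B^T=B$, are also left open, as is the worst-case number of fixed points.

\section{Counting fixed points}\label{s:count}
We use two classical facts. First, by Shapley and Snow \cite{SS}, a matrix game $M$ has optimal strategies $x,y$ supported within sets $\sigma,\tau$ of equal size, such that the entries of $My$ in $\sigma$ and of $M^Tx$ in $\tau$ all equal $\Val(M)$. Second, by Mills \cite{Mi}, if the optimal strategies are unique then $\Val$ is differentiable at $M$ with gradient $xy^T$.

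\begin{proof}[Proof of Theorem \ref{count}]
Changing $a,b$ preserves null sets, so take $a=b=0$. Call $(\sigma,\tau,V)$ a \emph{candidate} if $|\sigma|=|\tau|\ge1$ and $V$ is a real root of $\det(L_V)_{\sigma\tau}$. Almost surely each of these polynomials has full degree and simple roots, since its leading coefficient and discriminant are nonzero for suitable diagonal submatrices.

At a simple root the submatrix has left and right null vectors $x,y$, unique up to scale, and $x^THy\neq0$ by Jacobi's formula. We extend $x,y$ by zero. Almost surely, for every candidate, all of the numbers
\begin{equation}\label{generic}
x_i\ (i\in\sigma),\qquad y_j\ (j\in\tau),\qquad (L_Vy)_i\ (i\notin\sigma),\qquad (L_V^Tx)_j\ (j\notin\tau)
\end{equation}
are nonzero. For the first two groups, multiply $G_{\sigma\tau}$ and $H_{\sigma\tau}$ on the left by one Haar orthogonal matrix and on the right by another. This preserves their law and the roots, and rotates $x,y$ uniformly. The last two groups are nondegenerate Gaussians given these submatrices.

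Call a candidate \emph{good} if $x,y$ can be scaled to lie in $\Delta$ with $L_Vy\le0$ and $L_V^Tx\ge0$. Then $f(V)=0$, and $x,y$ are optimal. They are the only optimal strategies. Indeed, by \eqref{generic} and complementary slackness, an optimal $y'$ is supported in $\tau$ and satisfies $(L_Vy')_\sigma=0$, so $y'=y$. The same holds for $x$. Conversely, every zero of $f$ comes from a good candidate by \cite{SS}. So zeros and good candidates correspond one to one. At each zero $f'(V)=x^THy\ne0$, which proves the first assertion.

Now change the signs of some rows and columns, simultaneously in $G$ and $H$. These $2^{m+n}$ operations preserve the law of $(G,H)$ and the set of candidates. Exactly four of them make a given candidate good. The row signs on $\sigma$ must be $\pm\operatorname{sgn}x$, the column signs on $\tau$ must be $\pm\operatorname{sgn}y$, and each remaining sign is then forced. Hence
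\begin{equation}\label{flip}
\E\#\{\text{fixed points in }D\}=2^{2-m-n}\,\E\#\{\text{candidates with }V\in D\}.
\end{equation}
By \cite{EKS}, a $k\times k$ standard Gaussian pencil has on average $E_k$ real eigenvalues. Their intensity is uniform in $\arctan V$, since the law of $(G,H)$ is invariant under rotations of the pair. This gives \eqref{Zmn}.

Finally, set $E_0=0$ and let $\mathbf k$ have the hypergeometric law $\binom mk\binom nk/\binom{m+n}m$. Its mean is $mn/(m+n)\le(m+n)/4$, and
$$Z_{m,n}=4\cdot2^{-m-n}\binom{m+n}m\,\E E_{\mathbf k}.$$
The number $E_k$ is $\sqrt{\pi/2}$ times the mean length of a standard Gaussian vector in $\R^k$. So $E_k\le\sqrt{\pi k/2}$, with asymptotic equality. The standard bound $2^{-l}\binom lm<\sqrt{2/(\pi l)}$ and Jensen's inequality give
$$Z_{m,n}<4\sqrt{\frac2{\pi(m+n)}}\sqrt{\frac{\pi(m+n)}8}=2.$$
For $m=n\to\infty$ we have $\mathbf k/n\to1/2$ in probability, and each estimate is asymptotically an equality.
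\end{proof}

Suppose that a continuous $F$ has finitely many zeros in $I$, all of them interior sign changes. We call such a function \emph{regular}. Directly from \eqref{values},
\begin{equation}\label{criterion}
\uV[F]=\oV[F]\quad\Longleftrightarrow\quad \cZ[F]=0,\ \text{ or }\ \cZ[F]=1\text{ and }F(-t_1)>0.
\end{equation}
By Theorem \ref{count} and absolute continuity, $f$ is almost surely regular for all $a,b$. Thus the game has a duality gap exactly when $I$ contains a repelling fixed point.

\begin{proof}[Proof of Corollary \ref{half}]
The expected number of fixed points in $[-1,1]$ is $Z_{n,n}/2$. Replacing $H$ by $-H$ exchanges attracting and repelling ones, so a gap has probability at most $Z_{n,n}/4<1/2$. On the other hand, $f(\pm1)=\Val(G\pm H)$ are independent. They are symmetric because $\Val(-M^T)=-\Val(M)$. So $f(-1)<0<f(1)$ with probability $1/4$, and then there is a gap.
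\end{proof}

\begin{remark}
Theorem \ref{count} confirms the conclusion of \cite{BLPWZ} that numerical overshoot is nongeneric. However, the hypothesis of unique optimal strategies in \cite[Theorem 1.4]{BLPWZ} needs to be supplemented by $T'\ne1$. For
$$A=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad t_1=t_2=1,$$
one has $T(V)=V+V^2/4$ on $I$. The optimal strategies at $\uV=0$ are unique, yet this fixed point repels from above.
\end{remark}

\section{Optimal strategies of correlated games}\label{s:overlap}
From now on $m=n$. We write $|\cdot|$, $|\cdot|_1$, $\|\cdot\|$ for the Euclidean, $\ell^1$, and operator norms. Let $g_\pm\ge0$ be the positive and negative parts of a vector $g$, and let $S_+$ be the set of nonnegative unit vectors. Put $\bar r=\sqrt{1-r^2}$ and
$$M_\phi=G\cos\phi+H\sin\phi.$$
A sequence of events is \emph{negligible} if its probability is $O(e^{-cn})$ for some $c>0$. We write $Y\approx Y'$ if $\{|Y-Y'|>\eps\}$ is negligible for every $\eps>0$. A standard Gaussian game almost surely has unique optimal strategies, with supports of equal size; see, e.g., \cite[Proposition 2.1]{CM}.

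We use Gordon's inequality \cite{Go} in the following form \cite[Theorem 3(i)]{TOH}. If $p,z$ range over compact sets, $\psi$ is continuous, and $W,g,h$ are independent standard Gaussians of matching dimensions, then for every real $t$,
\begin{equation}\label{gordon}
\PP\Big(\max_p\min_z\,[p^TWz+\psi(p,z)]\ge t\Big)
\le2\,\PP\Big(\max_p\min_z\,[\,|z|\,g\cdot p-|p|\,h\cdot z+\psi(p,z)]\ge t\Big).
\end{equation}

\subsection{Preliminary estimates}
We first show that nearly optimal strategies are spread out. The bound on the value below is a weak form of \cite[Theorem 3.1]{CM}.

\begin{lemma}\label{spread}
There is $c>0$ such that, outside a negligible event, $\|G\|,\|H\|\le3\sqrt n$ and, for all $\phi$ and all $x,y\in\Delta$,
\begin{equation}\label{deloc}
\begin{aligned}
|(M_\phi^Tx)_-|\le c\sqrt n\,|x|\quad&\Longrightarrow\quad|x|\le1/(c\sqrt n),\\
|(M_\phi y)_+|\le c\sqrt n\,|y|\quad&\Longrightarrow\quad|y|\le1/(c\sqrt n).
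\end{aligned}
\end{equation}
A standard Gaussian game $M$ satisfies $\sqrt n\Val(M)\approx0$. Outside a negligible event, its optimal strategies have norm at most $1/(c\sqrt n)$.
\end{lemma}

\begin{proof}
The operator norm bound is standard. If $z\in S_+$ and $|z|_1\le\eps\sqrt n$, then $g\cdot z\le R\eps\sqrt n+|(g-R\one)_+|$ for every $R>0$. Apply \eqref{gordon} to $-M^T$, maximizing over such $z$ and minimizing over $S_+$. The probability that some such $z$ has $|(Mz)_+|\le\sqrt n/4$ is at most
$$2\,\PP\big(R\eps\sqrt n+|(g-R\one)_+|-|h_+|\ge-\sqrt n/4\big).$$
Since $|h_+|/\sqrt n\approx1/\sqrt2$, this is exponentially small for $R$ large and $\eps=1/(10R)$. Apply this to finitely many $M_\phi$ and use $\|M_\phi-M_{\phi'}\|\le6\sqrt n|\phi-\phi'|$. Taking $z=y/|y|$ gives the second line of \eqref{deloc}, with $c=\min(\eps,1/8)$. The first follows by the symmetry $M\mapsto-M^T$.

Now let $\eps>0$ be arbitrary. Suppose that $\Val(M)\ge\eps/\sqrt n$ and that \eqref{deloc} holds for $M$. If $x$ is optimal, then $p=x/|x|$ has $|p|_1\ge c\sqrt n$. So $p^TMz\ge c\eps|z|_1$ for all $z\in S_+$. By \eqref{gordon}, such a $p$ exists with probability at most $2\PP(|g_+|\ge|(h+c\eps\one)_+|)$, which is exponentially small. By symmetry, $\sqrt n\Val(M)\approx0$.

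Finally, an optimal $y$ has $|(My)_+|\le\sqrt n|\Val(M)|\le n|\Val(M)||y|$, so \eqref{deloc} applies to it outside a negligible event. The same holds for $x$.
\end{proof}

\subsection{A game with a planted solution}
For a standard Gaussian $M$ with optimal strategies $x,y$, define the \emph{true triple}
$$N=M-\Val(M)J,\qquad u=x/|x|,\qquad w=y/|y|.$$
For independent standard Gaussian $g,h\in\R^n$ and $W\in\R^{n\times n}$, define the \emph{planted triple}
\begin{equation}\label{planted}
N=uh_-^T-g_-w^T+P_uWP_w,\qquad u=g_+/|g_+|,\qquad w=h_+/|h_+|.
\end{equation}
Here $P_u$ is orthogonal projection onto $u^\perp$. On the negligible event that $g_+$ or $h_+$ vanishes, define the triple arbitrarily.

\begin{lemma}\label{transfer}
A sequence of events for $(N,u,w)$ that is negligible for the planted triple is negligible for the true triple. The events may also involve further independent random variables.
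\end{lemma}

\begin{proof}
Fix supports $\sigma,\tau$ of size $k$. A matrix whose optimal strategies have these supports has the form
\begin{equation}\label{param}
M=vJ+N,\qquad N=us'^T-sw^T+W_0.
\end{equation}
Here $v\in\R$; $u,w$ are positive unit vectors in $\R^\sigma,\R^\tau$; $s,s'$ are nonnegative vectors supported off $\sigma,\tau$ respectively; and $W_0\in u^\perp\otimes w^\perp$. These are $n^2$ parameters in all.

We compute the Jacobian. Let $U=\R^\sigma\cap u^\perp$ and $U'=\R^\tau\cap w^\perp$, and let $D:U'\to U$ be the compression of $N$, equivalently of $W_0$. Differentiating $Nw=-s$ and $N^Tu=s'$ gives
$$dM\,w=Jw\,dv-N\,dw-ds,\qquad dM^Tu=Ju\,dv-N^Tdu+ds'.$$
Thus $dM$ has the following mutually orthogonal components.
\begin{itemize}
\item The scalar $u^TdM\,w$ equals $|u|_1|w|_1\,dv$.
\item The $U$ component of $dM\,w$ and the $U'$ component of $dM^Tu$ equal $-D\,dw$ and $-D^Tdu$, modulo $dv$.
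\item Their components off $\sigma$ and off $\tau$ equal $-ds$ and $ds'$, modulo $dv,du,dw$.
\item In local orthonormal frames, $P_u\,dM\,P_w$ equals $dW_0$, modulo $dv,du,dw$.
\end{itemize}
The Jacobian is therefore $|u|_1|w|_1(\det D)^2\le n(\det D)^2$. For $k=1$ we read $\det D=1$.

Put $\Theta=n^{-1}\sum_{ij}N_{ij}$, and let $|N|_F^2=|s|^2+|s'|^2+|W_0|_F^2$ be the squared Frobenius norm. The Gaussian density of $M$, integrated over $v$, is
$$(2\pi)^{-n^2/2}e^{-|N|_F^2/2}\cdot\frac{\sqrt{2\pi}}n\,e^{\Theta^2/2}.$$
In the planted model, the joint density of $(\sigma,\tau,u,w,s,s',W_0)$ at the same point is
$$\omega_k^{-2}(2\pi)^{-(n-k)-(n-1)^2/2}e^{-|N|_F^2/2},\qquad\omega_k=2\pi^{k/2}/\Gamma(k/2).$$
The duplication formula gives $\omega_k^2(2\pi)^{1-k}=4E_k/(k-1)!$. So by the area formula, for any event $\mathcal A$,
$$\PP_{\rm true}(\mathcal A,\ |\Theta|\le R)\le e^{R^2/2}\,
\E_{\rm pl}\Big[\one_{\mathcal A}\sum_{k=1}^n\one_{|\sigma|=|\tau|=k}\;4E_k\frac{(\det D)^2}{(k-1)!}\Big].$$
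Given $g,h$, the planted $D$ is standard Gaussian. Hence $(\det D)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_{k-1}$ variables, and $(\det D)^2/(k-1)!$ has second moment $k(k+1)/2\le n^2$. Since $E_k\le k$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{compare}
\PP_{\rm true}(\mathcal A)\le\PP_{\rm true}(|\Theta|>R)+4n^2e^{R^2/2}\,\PP_{\rm pl}(\mathcal A)^{1/2}.
\end{equation}
Additional independent variables do not affect this computation.

In the true model $\Theta=n^{-1}\sum_{ij}M_{ij}-n\Val(M)$, so $\Theta/\sqrt n\approx0$ by Lemma \ref{spread}. If $\PP_{\rm pl}(\mathcal A)=O(e^{-c'n})$, take $R^2=c'n/2$ in \eqref{compare}.
\end{proof}

\subsection{Inner products of optimal strategies}
\begin{proposition}\label{overlap}
Let $M,\tilde M$ be independent standard Gaussian matrices, and fix $|\rho|<1$. Let $x,y$ be optimal for $M$, and $x',y'$ for $M'=\rho M+\bar\rho\tilde M$. Then $n\,x\cdot x'$ and $n\,y\cdot y'$ converge in probability to $\pi q(\rho)$.
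\end{proposition}

\begin{proof}
Fix $\eps>0$, and set $q=q(\rho)$, $\eta=(1-\rho^2)^2\eps^2/8$, and $\mathcal P=\{p\in S_+:|p\cdot u-q|\ge\eps\}$. We claim that the event
\begin{equation}\label{bad}
\max_{p\in\mathcal P}\min_{z\in S_+}p^T(\rho N+\bar\rho\tilde M)z\ge-\eta\sqrt n
\end{equation}
is negligible. By Lemma \ref{transfer} we may work with the planted triple.

Given $g,h$, decompose $\tilde M$ along $u$ and $w$. In law,
$$\rho N+\bar\rho\tilde M=u(\rho h_-+\bar\rho\xi)^T+(\bar\rho\zeta-\rho g_-)w^T+P_uW'P_w+\bar\rho(\gamma-\xi\cdot w-\zeta\cdot u)uw^T,$$
where $\gamma,\xi,\zeta,W'$ are standard Gaussian and independent of each other and of $g,h$. Outside a negligible event, the last term has norm at most $\eta\sqrt n$. We discard it and replace $\eta$ by $2\eta$ in \eqref{bad}.

For $p,z\in S_+$ put $r=p\cdot u$ and $s=z\cdot w$. Both lie in $[0,1]$, and $|P_up|=\bar r$, $|P_wz|=\bar s$. In particular $P_u$ and $P_w$ are injective on $S_+$. Conditionally on $g,h,\xi,\zeta$, we may thus apply \eqref{gordon} to $W'$ in the variables $P_up,P_wz$. With new independent Gaussian vectors $g',h'$, the function on its right side is
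$$\Phi(p,z)=r\,z\cdot(\rho h_-+\bar\rho\xi)+s\,p\cdot(\bar\rho\zeta-\rho g_-)+\bar s\,g'\cdot P_up-\bar r\,h'\cdot P_wz.$$
Substituting $g_-=|g_+|u-g$ and $h_-=|h_+|w-h$ gives
\begin{equation}\label{Phi}
\Phi(p,z)=p\cdot g^s-z\cdot h^r+\big[\rho rs(|h_+|-|g_+|)-r\bar s\,g'\cdot u+\bar rs\,h'\cdot w\big],
\end{equation}
where
$$g^s=s(\rho g+\bar\rho\zeta)+\bar sg',\qquad h^r=r(\rho h-\bar\rho\xi)+\bar rh'.$$
The supremum of the absolute value of the bracket, divided by $\sqrt n$, is $\approx0$.

For fixed $s$, the vector $g^s$ is standard Gaussian and has coordinatewise correlation $\rho s$ with $g$. Standard normals $Y,Y'$ with correlation $t$ satisfy $2\E Y_+Y'_+=\kappa(t)$. Put $u^s=g^s_+/|g^s_+|$ and $w^r=h^r_+/|h^r_+|$. Bernstein's inequality gives
\begin{equation}\label{lln}
\frac{|g^s_+|}{\sqrt n}\approx\frac1{\sqrt2}\approx\frac{|h^r_+|}{\sqrt n},\qquad u^s\cdot u\approx\kappa(\rho s),\qquad w^r\cdot w\approx\kappa(\rho r).
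\end{equation}
These estimates hold uniformly in $r,s\in[0,1]$, by a finite net. Indeed, outside a negligible event $|g^s-g^t|\le2\sqrt n(|s-t|+|\bar s-\bar t|)$, and likewise for $h^r$.

Below, $o(1)$ denotes an error whose supremum over $p$ is $\approx0$. Given $p\in\mathcal P$, choose $z=w^r$. Then $s=\kappa(\rho r)+o(1)$. Since $p\ge0$, \eqref{Phi} and \eqref{lln} give
$$\frac{\Phi(p,z)}{\sqrt n}\le\frac{p\cdot u^s-1}{\sqrt2}+o(1)=-\frac{|p-u^s|^2}{2\sqrt2}+o(1).$$
The map $r\mapsto\kappa(\rho\kappa(\rho r))$ fixes $q$ and is $\rho^2$-Lipschitz. Therefore
$$|p-u^s|\ge|r-u^s\cdot u|=|r-\kappa(\rho\kappa(\rho r))|+o(1)\ge(1-\rho^2)\eps+o(1).$$
It follows that $\max_{\mathcal P}\min_{S_+}\Phi<-2\eta\sqrt n$ outside a negligible event. This proves the claim.

Return to the true triple, and let $u'=x'/|x'|$. For all $z\in S_+$,
$$u'^T(\rho N+\bar\rho\tilde M)z\ge-n|\Val(M')|-n|\Val(M)|.$$
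By Lemma \ref{spread}, this exceeds $-\eta\sqrt n$ outside a negligible event. By the claim, the event $u'\in\mathcal P$ is negligible, so $u\cdot u'\approx q$.

In the planted model $|u|_1/\sqrt n\approx1/\sqrt\pi$. By Lemma \ref{transfer} this holds for the true $u$, and hence for $u'$, which has the same law. Thus $n\,x\cdot x'=n\,u\cdot u'/(|u|_1|u'|_1)\approx\pi q$. For $y\cdot y'$, apply this to the negative transposes.
\end{proof}

\section{The limiting value map}\label{s:limit}
Set $X_n(\phi)=n\Val(M_\phi)$ and $F_n=nf$, so that
\begin{equation}\label{Fn}
F_n(V)=\sqrt{1+V^2}\,X_n(\arctan V)+na+nbV.
\end{equation}

\subsection{Convergence of the process}
\begin{proposition}\label{clt}
The process $X$ exists, and $X_n\to X$ in law in the space of continuous functions on the circle. Moreover, $\E X_n(\phi)^2+\E X_n'(\phi)^2$ is bounded uniformly in $n$ and $\phi$.
\end{proposition}

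\begin{proof}
Let $Y=\sum_lc_lX_n(\phi_l)$ be a finite linear combination. It is a Lipschitz function of $\omega=(G,H)$, and it is centered because $\Val(-M^T)=-\Val(M)$. Let $\omega'$ be an independent copy of $\omega$, and put $\omega_s=s\omega+\bar s\omega'$. The Gaussian covariance identity (see \cite{Ch}) gives
\begin{equation}\label{stein}
\E[Y\psi(Y)]=\E[\psi'(Y)\Lambda],\qquad\Lambda=\int_0^1\langle\nabla Y(\omega),\nabla Y(\omega_s)\rangle\,ds,
\end{equation}
for $C^1$ functions $\psi$ with bounded derivative.

Let $\rho=\cos(\phi-\phi')$. The matrices $M_\phi(\omega)$ and $M_{\phi'}(\omega_s)$ have entrywise correlation $s\rho$. Denote their optimal strategies by $x,y$ and $x',y'$. For $s<1$, Proposition \ref{overlap} gives
$$\langle\nabla X_n(\phi)(\omega),\nabla X_n(\phi')(\omega_s)\rangle=\rho\,n^2(x\cdot x')(y\cdot y')\longrightarrow\pi^2\rho\,q(s\rho)^2$$
in probability. The left side is always at most $n^2$ in absolute value. By Lemma \ref{spread} it is at most $c^{-4}$ outside a negligible event, so it is bounded in $L^2$ uniformly in $n$ and $s$. Integrating in $s$ and using \eqref{K}, we obtain
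$$\Lambda\longrightarrow\Sigma:=\sum_{l,l'}c_lc_{l'}K(\cos(\phi_l-\phi_{l'}))\quad\text{in }L^1.$$
By \eqref{stein}, $\E Y^2\to\Sigma$, and $\chi(t)=\E e^{itY}$ satisfies $|\chi'(t)+t\Sigma\chi(t)|\le|t|\,\E|\Lambda-\Sigma|$. Hence $\chi(t)\to e^{-\Sigma t^2/2}$. This proves convergence of finite-dimensional distributions.

The function $X_n$ is Lipschitz in $\phi$. For each $\phi$, almost surely $X_n'(\phi)=n\,x^TM_{\phi+\pi/2}\,y$. Since $M_{\phi+\pi/2}$ is independent of $M_\phi$, we get $\E X_n'(\phi)^2=n^2\E|x|^2|y|^2$, which is bounded by Lemma \ref{spread}. So $\E\|X_n\|_{H^1}^2$ is bounded. Tightness follows from the compact embedding of $H^1$ in the continuous functions.
\end{proof}

\subsection{The critical window}
The function $f$ and the matrices $L_V$ depend only on the pair $(G+aJ,H+bJ)$. This is a standard Gaussian vector shifted by a vector of squared length $n^2(a^2+b^2)$. Applying Cauchy--Schwarz to the likelihood ratio gives, for any event $\mathcal A$ determined by the pair,
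\begin{equation}\label{shift}
\PP_{a,b}(\mathcal A)\le e^{n^2(a^2+b^2)/2}\,\PP_{0,0}(\mathcal A)^{1/2}.
\end{equation}
In the critical window the prefactor is bounded.

\begin{proof}[Proof of Theorem \ref{window}]
By Proposition \ref{clt} and \eqref{Fn}, $F_n\to F$ in law.

\medskip
{\bf Step 1 ($F$ is regular).}
The Fourier modes of a stationary Gaussian process on the circle are independent. The first mode of $X$ is $\xi_1\cos\phi+\xi_2\sin\phi$, where $\xi_1,\xi_2$ are independent with variance $\pi^{-1}\int_0^{2\pi}K(\cos\phi)\cos\phi\,d\phi$. This is positive, because $K(\rho)$ has the sign of $\rho$. Thus
\begin{equation}\label{mode}
F(V)=(\xi_1+\nu)+(\xi_2+\mu)V+\tilde F(V),
\end{equation}
with $\tilde F$ independent of $(\xi_1,\xi_2)$. So the laws of $F$ for different $\mu,\nu$ have the same null sets. A continuous function has only countably many local extreme values. Integrating over $\xi_1$ shows that almost surely $0$ is not a local extreme value of $F$, and that $F\neq0$ at the endpoints of $I$.

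Rice's formula \cite[Chapter 10]{CL} states that a continuous centered stationary Gaussian process with covariance $\lambda_0-\lambda_2\phi^2/2+o(\phi^2)$ has on average $\pi^{-1}\sqrt{\lambda_2/\lambda_0}$ crossings of zero per unit length. For $X$, \eqref{K} gives $\lambda_0=K(1)=\pi^2/4$ and $\lambda_2=K'(1)=\pi^2$. Every zero is a crossing, so
\begin{equation}\label{rice}
\E\cZ[F]=2\int_I\frac{dV}{\pi(1+V^2)}\qquad\text{if }\mu=\nu=0.
\end{equation}
Hence $F$ is almost surely regular, for all $\mu,\nu$. The functionals \eqref{values} are continuous at regular functions, so $(F_n,\uV,\oV)$ converges in law as asserted.

\medskip
{\bf Step 2 (no clusters of fixed points).}
Let $\cZ_l\le\cZ$ count the sign changes of a function along $2^l+1$ equally spaced points of $I$, including the endpoints. This functional is bounded, and almost surely continuous at $F$. By regularity, $\cZ_l[F]$ increases to $\cZ[F]$ almost surely.

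If $a=b=0$, then Theorem \ref{count} and \eqref{rice} give $\E\cZ[F_n]\to\E\cZ[F]$. Therefore
$$\limsup_n\PP(\cZ[F_n]\ne\cZ_l[F_n])\le\lim_n\E(\cZ[F_n]-\cZ_l[F_n])=\E(\cZ[F]-\cZ_l[F]).$$
The right side tends to zero as $l\to\infty$. By \eqref{shift}, the left side does so throughout the critical window. Joint convergence with $\cZ_l$ for each $l$ therefore implies joint convergence with $\cZ$.

\medskip
{\bf Step 3 (existence of a value).}
Both $F_n$ and $F$ are almost surely regular. By Step 2, $(\cZ[F_n],F_n(-t_1))$ converges in law. So \eqref{criterion} shows that the probability of a value converges to $\PP(\uV[F]=\oV[F])$. By \eqref{mode}, each of the events $\{F>0\text{ on }I\}$ and $\{F(-t_1)<0<F(t_2)\}$ has positive probability. The first gives a value and the second a gap.
\end{proof}

\subsection{Outside the window}
\begin{proof}[Proof of Theorem \ref{outside}]
(i) The variable $\gamma=n^{-1}\sum_{ij}G_{ij}$ is standard normal. The function $\hat F=F_n-\gamma$ depends only on $G-\gamma J/n$ and $H$, so it is independent of $\gamma$. It is continuous and semialgebraic. Hence $I$ splits into finitely many intervals on each of which $\hat F$ is constant or strictly monotone. Almost surely $-\gamma$ is not its value at an endpoint of one of them.

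If $\uV<\oV$, then $\hat F(\uV)\le-\gamma\le\hat F(\oV)$ by \eqref{values}. So $\hat F$ takes the value $-\gamma$ on one of its increasing pieces. The images of these pieces have total length at most $\int_I(F_n')_+$. Consequently
$$\PP(\uV<\oV)\le\frac1{\sqrt{2\pi}}\int_I\E(F_n'(V))_+\,dV.$$
By \eqref{Fn} and Proposition \ref{clt}, $F_n'(V)=Y+nb$ with $\E Y^2$ uniformly bounded. The assertion follows from $(Y-n|b|)_+\le Y^2/(4n|b|)$.

(ii) By \eqref{Fn} and Proposition \ref{clt}, $F_n(V)/(nb)\to V$ in probability for each $V$. So $f(-t_1)<0<f(t_2)$ with probability tending to one.
\end{proof}

\section{The number of strategies}\label{s:switch}
For $x\in\Delta$, let $I_x$ be the set of $V$ for which all entries of $x^TL_V$ are positive. It is an open interval, possibly empty, since $L_V$ is affine in $V$. This is the observation behind the transition criterion of \cite{BLPWZ}. We have $T_{\mathcal X}(V)>V$ exactly when $V\in\bigcup_{x\in\mathcal X}I_x$. So we must find how many of these intervals are needed to cover a given range.

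\begin{lemma}\label{cell}
Fix $\phi$ and $0<\theta\le\pi/16$. The probability that some $x\in\Delta$ satisfies both $x^TM_{\phi-\theta}\ge0$ and $x^TM_{\phi+\theta}\ge0$ is at most $C/(n\theta^2)$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
The $n\times2n$ matrix $W=(M_\phi\ \ M_{\phi+\pi/2})$ is standard Gaussian, and $M_{\phi\pm\theta}=M_\phi\cos\theta\pm M_{\phi+\pi/2}\sin\theta$. The two conditions therefore give $x^TWz\ge0$ for every $z$ in the cone
$$\{z\in\R^{2n}:\ |z_{n+j}|\le z_j\tan\theta\ \text{ for }1\le j\le n\}.$$
Apply \eqref{gordon} with $p\in S_+$ and $z$ a unit vector in this cone. Given $h\in\R^{2n}$, put $Y_j=(h_j\cos\theta+|h_{n+j}|\sin\theta)_+$. Take $(z_j,z_{n+j})=(Y_j/|Y|)(\cos\theta,\sin\theta\operatorname{sgn}h_{n+j})$ if $Y\ne0$, so that $h\cdot z=|Y|$. The probability in question is thus at most $2\PP(|g_+|^2\ge|Y|^2)$.

Keeping only the contribution of $h_j>0$, we find
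$$\E Y_j^2\ge\frac12\cos^2\theta+\frac2\pi\sin\theta\cos\theta\ge\frac12+\frac\theta3.$$
So $|Y|^2-|g_+|^2$ has mean at least $n\theta/3$ and variance $O(n)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{switch}]
(i) Fix $0<\eps<t_1+t_2$. By \eqref{shift} we may take $a=b=0$. Divide $[-t_1,-t_1+\eps]$ into $8k$ closed cells of equal length $2\theta$ in the variable $\arctan V$. Then $\theta\le\pi/16$, and $k\theta$ depends only on $t_1$ and $\eps$.

If $\uV^{(k)}>-t_1+\eps$, the cells are covered by $k$ intervals $I_x$. At most $4k$ cells contain an endpoint of one of these. Each remaining cell lies within a single $I_x$, so the event of Lemma \ref{cell} occurs for at least half of the cells. By Markov's inequality this has probability at most $2C/(n\theta^2)=O(k^2/n)$, which tends to zero.

(ii) Fix $\eps,\eta>0$. The limit $F$ is positive on the compact, possibly empty, interval $[-t_1,\uV[F]-\eps/2]$. By Theorem \ref{window} and Skorokhod's representation theorem, there is therefore $\gamma>0$ such that, for large $n$,
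\begin{equation}\label{margin}
f\ge\gamma/n\quad\text{on }[-t_1,\uV-\eps]
\end{equation}
with probability at least $1-\eta$. Work on this event, and outside the negligible event of Lemma \ref{spread}. For large $n$ we then have $\|H+bJ\|\le4\sqrt n$, while $\|(a+bV)J\|=O(1)$ uniformly on $I$.

Let $\theta=\gamma c^2/(5\sqrt n)$ and $V\in[-t_1,\uV-\eps]$. We claim that some $I_x$ contains $[V-\theta,V+\theta]$. If not, the $n\times2n$ game $(L_{V+\theta}\ \ L_{V-\theta})$ has value at most zero. So there are $y^\pm\ge0$, with $y=y^++y^-\in\Delta$, such that
$$L_Vy\le-\theta(H+bJ)(y^+-y^-).$$
Since $|y^+-y^-|\le|y|$, this gives $|(L_Vy)_+|\le4\theta\sqrt n\,|y|$. Let $x$ be optimal for $L_V$, so that $L_V^Tx\ge0$. With $\phi=\arctan V$ we have $L_V=\sqrt{1+V^2}M_\phi+(a+bV)J$. Hence
$$|(M_\phi y)_+|=O(1)|y|,\qquad|(M_\phi^Tx)_-|=O(1)|x|.$$
For large $n$, \eqref{deloc} now gives $|x|,|y|\le1/(c\sqrt n)$. By \eqref{margin},
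$$\frac\gamma n\le x^TL_Vy\le|x|\,|(L_Vy)_+|\le\frac{4\theta}{c^2\sqrt n}=\frac{4\gamma}{5n},$$
a contradiction. This proves the claim.

Thus at most $1+(t_1+t_2)/\theta=O(\sqrt n)$ intervals $I_x$ cover $[-t_1,\uV-\eps]$. If $k/\sqrt n\to\infty$, it follows that $\uV^{(k)}\ge\uV-\eps$ with probability at least $1-\eta-o(1)$. As $\eps$ and $\eta$ were arbitrary, the proof is complete.
\end{proof}

\end{document}
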